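# The Accuracy of Tree Terms on Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cancellation can destroy every digit of a floating-point result. We ask how likely this is for the worst *tree term*, that is, the worst expression over $+,-,\times,\div$ in which no variable is repeated. We exclude overflow and underflow, and take independent inputs whose densities obey a fixed scale-invariant bound. Let $u$ be the unit roundoff and $n$ the number of roundings. If constants occur only as factors or divisors, the relative error reaches $\varepsilon\le1$ with probability $O(n^{3/2}u/\varepsilon)$ in IEEE arithmetic, and $O(nu/\varepsilon)$ when rounding is random and unbiased. No condition number appears, and both orders are attained. We then allow arbitrary constants. For inputs with bounded Fisher information on the logarithmic scale, a syntactic test decides which shapes of term admit a bound that is uniform in the constants and in the scales of the inputs. Terms passing the test satisfy the same two bounds for $\varepsilon\le n^{-4}$, with an extra factor $\log n$ in the unbiased case.

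## I. Introduction

In the absence of overflow and underflow, a floating-point operation returns

$$x\ \mathtt{op_m}\ y=(x\ \mathrm{op}\ y)(1+\delta),\qquad |\delta|\le u. \tag{1}$$

This guarantee does not compose. Over all inputs, the relative error of an expression as short as $(x+y)-z$ is unbounded.

Dahlqvist, Salvia and Constantinides [1] treat both the inputs and $\delta$ as random variables, and propagate their densities through a program. Their implementation handles tree terms, for a practical reason: the two operands of each operation are then independent. One of the questions they propose for a given program is how large its error can be at 99.9% confidence.

Here we ask that question of the whole class at once. *Can a tree term be inaccurate on most of its inputs? How fast can its error grow with its size? Is the answer the same in the probabilistic model as in IEEE arithmetic?* A tree term can nest subtractions and divisions to any depth, and its subterms can be exponentially large or small, so even polynomial growth needs a proof.

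Suppose first that constants occur only as factors or divisors, and that the independent inputs satisfy the density bound of Assumption 1 below. For small $u$ and a fixed high confidence level, the largest relative error over all terms of size $n$ is then of order

$$nu\ \text{ for unbiased random rounding},\qquad n^{3/2}u\ \text{ for IEEE round-to-nearest}.$$

Theorem 1 gives the upper bounds, at every precision, and Theorem 2 gives matching examples. Thus a restriction adopted for convenience is also a guarantee of accuracy.

Constants in other positions can ruin this guarantee, as in $(1+x)-1$ with $x$ tiny. We identify the shapes of term for which this can happen (Theorem 4). For all other shapes we recover the two bounds, up to a logarithm in the first, for smooth input densities and $\varepsilon\le n^{-4}$ (Theorem 3).

*Related works:* The analyses in [1]–[3] compute distributions or error thresholds for one expression at a time. Higham and Mary [4] prove probabilistic backward error bounds in linear algebra, and Sao et al. [5] study the mean-square error of summation trees. De Oliveira Castro et al. [6] treat a general class of computations with $+,-,\times$ under stochastic rounding. Their forward error bound contains a data-dependent condition number. Demmel et al. [7] ask which expressions can be evaluated accurately on *all* inputs.

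The closest work is by Cheung and Cucker [8], [9], who bound componentwise condition numbers of random sparse matrices by freezing all entries but one. Transferred to constant-free tree terms and combined with backward error analysis [10], their argument gives $O(n^3u/\varepsilon)$ to first order in $u$. We vary whole groups of inputs together, which yields the sharp exponents and also improves their estimate for triangular systems (§V-B).

We borrow a density bound for sums [11], the truncation used by Stein and Weiss [12] to add heavy-tailed variables, and chaining [13]. The appendix also uses restriction to curves on which a function has low degree, as in Kane [14], and fractional moments, as in Aizenman and Molchanov [15].

## II. Terms, roundings and inputs

### A. Syntax

Terms are generated by

$$\mathtt{t::=r\mid x_i\mid t\ op\ t},\qquad \mathtt{op}\in\{+,-,\times,\div\},$$

where the constants $\mathtt r$ are non-zero and stored exactly. We assume that every operation has a variable below it. A *tree term* has no repeated variable. We call $+,-$ *sums* and $\times,\div$ *products*.

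Each variable and each operation is rounded once, and the *size* $n$ is the number of these roundings. We write $t$ for the exact value and $\hat t$ for the computed one. A division by zero counts as an infinite error.

Our first result also covers some programs that reuse intermediate values. Consider assignments $\mathtt{y_1:=l_1;\ \dots;\ y_k:=l_k}$, with value $t=y_k$, where

$$\mathtt{l::=x_i\mid l+l\mid l-l\mid l\times c\mid l\div c}$$

and each $\mathtt c$ is a non-zero constant or a previously assigned $\mathtt{y_a}$. Such a program is *tree-like* if:

1. each $\mathtt{x_i}$ occurs only once in the program;
2. for every $b$, executing the assignments after the $b$-th exactly, with $y_b$ an indeterminate and all other data fixed, gives a quotient of two polynomials of degree at most one in $y_b$, whenever it is defined.

Every tree term whose constants are all factors or divisors is such a program, with the same roundings. Put constant factors on the right, and move every other right operand of a product into an earlier assignment. Each $y_b$ then reaches the output through a single chain of maps of the forms $y\pm c$, $c-y$, $cy$, $y/c$ and $c/y$, which gives condition 2.

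### B. Assumptions

**Assumption 0.** The rounding at node $v$ replaces a real $s$ by $s(1+\delta_v)$, where $\delta_v=\delta_v(s,\omega_v)$ and $|\delta_v|\le u$. The seeds $\omega_v$ are independent of each other and of the inputs. For some $\beta\in[0,1]$, we have $|\mathbb E\,\delta_v(s,\omega_v)|\le\beta u$ for every fixed $s$.

IEEE arithmetic with unbounded exponent range satisfies this with $\beta=1$ and no seeds. Stochastic rounding satisfies it with $\beta=0$. As usual, $u$ is doubled for directed and stochastic rounding.

We also have $\beta=0$ in the *typical model*, where the $\delta_v/u$ are independent and follow the typical distribution of [1]. We use only that this distribution is symmetric, lives on $[-1,1]$, and has density at most $3/4$.

The inputs $X_i$ are always independent, with densities $f_i$. We use one of two further conditions.

**Assumption 1.** For some $K\ge1$ and all $i$ and $x$,

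$$\max\big(|x|,\mathbb E|X_i|\big)\,f_i(x)\le K.$$

**Assumption 2.** The functions $g_i^\pm(\xi)=e^\xi f_i(\pm e^\xi)$ are locally absolutely continuous, and for some $J\ge1$ and all $i$,

$$\sum_\pm\int \big((g_i^{\pm})'\big)^2/g_i^\pm\le J.$$

Both conditions are unchanged when an input is rescaled. The uniform distribution on $[1,2]$ has $K=2$. For a normal distribution one can take $K=1+|\mu|/\sigma$ and $J=2+\mu^2/\sigma^2$.

Below, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

## III. Error bounds for tree-like programs

### A. Cancellation in one sum

We use the following consequence of theorems of Rogozin and Ball [11, Theorem 1.2]. If independent random variables $\xi_i$ have densities at most $K$, then $\sum s_i\xi_i$ has density at most $\sqrt2K/(\sum s_i^2)^{1/2}$.

**Lemma 1.** *Under Assumption 1, let $S=\sum_{i=1}^m c_iX_i$ and $Y=\sum_{i=1}^m|c_iX_i|$, with all $c_i\ne0$. For every real $a$ and $\eta>0$,*

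$$\mathbb P\big[\,|S-a|\le\eta Y\,\big]\le19K\sqrt m\,\eta .$$

*Proof.* By rescaling we may take $c_i=1$, and we may assume $\eta\le1/19$. Put $s_i=\mathbb E|X_i|$ and $s^2=\sum s_i^2$. Let $j$ be the first index with $\sum_{i\le j}s_i^2>s^2/2$.

Split the indices into $\{i<j\}$, $\{j\}$ and $\{i>j\}$. On the event in question, one of these groups $G$ satisfies $|S-a|\le3\eta\sum_{i\in G}|X_i|$.

For the first and third groups, the indices outside $G$ carry at least half of $s^2$. The sum of the corresponding inputs therefore has density at most $2K/s$. Conditioning on the inputs in $G$ bounds the probability by $12K\eta\sum_{i\in G}s_i/s$. These two groups together contribute at most $12K\sqrt m\,\eta$.

For $G=\{j\}$, condition on the other inputs. The inequality $|X_j-a'|\le3\eta|X_j|$ fixes the sign of $X_j$ and confines $\log|X_j|$ to an interval of length $\log\frac{1+3\eta}{1-3\eta}\le7\eta$. Its probability is at most $7K\eta$. ∎

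### B. The upper bound

**Theorem 1.** *Consider a tree-like program of size $n$ under Assumptions 0 and 1. For every real $r$ and $0<\varepsilon\le1$,*

$$\mathbb P\big[\,|\hat t-t|\ge\varepsilon|t-r|\,\big]\le4000\,K\,\frac{(n+\beta n^{3/2})\,u}{\varepsilon}. \tag{2}$$

*If the $b$-th assignment contains $n_b$ roundings, then $n^{3/2}$ may be replaced by $\sum_b n_b^{3/2}\log(1+n/n_b)$.*

Taking $r=0$ bounds the relative error.

*Proof.* We may assume $nu\le1/2$. We introduce the rounding errors one assignment at a time.

*The effect of one assignment.* Let $H_b$ be the event that the computed values $\hat y_1,\dots,\hat y_{b-1}$ are all non-zero. On $H_b$, evaluating $\mathtt{l_b}$ exactly from these values gives a linear form $S_b=\sum c_iX_i$ in its own inputs, with all $c_i\neq 0$. Put $Y_b=\sum|c_iX_i|$.

On $H_{b+1}$, let $T_b$ be the output minus $r$ when the first $b$ assignments are rounded and the rest are exact. Thus $T_0=t-r$ and $T_k=\hat t-r$. Each exact assignment is a non-trivial linear form in fresh inputs. Almost surely, then, it produces a non-zero value, and $T_b\ne0$ for $b<k$.

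By condition 2,

$$T_{b-1}=R_b(S_b),\qquad T_b=R_b(\hat y_b),$$

where $R_b$ is a non-zero rational function with at most one zero and one pole. Let $d_b$ be the distance from $S_b$ to the set consisting of $0$, this zero and this pole.

The coefficients $c_i$ and the function $R_b$ depend only on earlier computed values and later inputs. They are therefore independent of the inputs of $\mathtt{l_b}$. Define

$$U_b=2u\sqrt{n_b}\,Y_b/d_b,\qquad V_b=\beta\sqrt{n_b}\,U_b.$$

These and the other random quantities indexed by $b$ below are set to zero outside $H_b$. Applying Lemma 1 at the three points gives

$$\mathbb P[U_b>z]\le\alpha n_b/z,\qquad \alpha=114Ku. \tag{3}$$

*The error within an assignment.* Switching on its roundings in order of execution gives

$$\hat y_b-S_b=\sum_v\delta_vW_v. \tag{4}$$

Here $W_v$ is the value submitted to rounding $v$, multiplied by the coefficient with which $v$ enters $\mathtt{l_b}$. It is determined before $\omega_v$ is drawn, and $|W_v|\le(1+u)^nY_b\le2Y_b$.

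Let $\mathcal F_b$ be generated by all the inputs and the seeds of the assignments before $b$. Subtract from each $\delta_v$ its conditional mean given the inputs and all earlier seeds. This splits (4) as $M_b+D_b$, where

$$\mathbb E[M_b\mid\mathcal F_b]=0,\qquad \mathbb E\big[(M_b/d_b)^2\mid\mathcal F_b\big]\le U_b^2,\qquad |D_b|/d_b\le V_b.$$

The variables $U_b$, $d_b$ and $G_b=R_b'(S_b)/R_b(S_b)$ are $\mathcal F_b$-measurable, and $|G_b|\le2/d_b$.

*Four bad events.* Put $\tau=\varepsilon/8$, and let $I_b$ be the indicator of $U_b\le\tau$. Consider

$$\begin{aligned}
E_1&:\ \max_bU_b>\tau, & E_2&:\ \Big|\sum_bI_bG_bM_b\Big|>\varepsilon/3,\\
E_3&:\ \sum_bI_b(M_b/d_b)^2>\varepsilon^2/16,\qquad & E_4&:\ \sum_bV_b>\varepsilon/16.
\end{aligned}$$

The sum in $E_2$ is a martingale. The inequalities of Chebyshev and Markov give

$$\mathbb P[E_2]+\mathbb P[E_3]\le52\,\varepsilon^{-2}\sum_b\mathbb E[I_bU_b^2].$$

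Since $52\le64=\varepsilon^2/\tau^2$, integrating (3) yields

$$\mathbb P[E_1\cup E_2\cup E_3]\le\sum_b\mathbb E\min(U_b^2/\tau^2,1)\le16\alpha n/\varepsilon. \tag{5}$$

For $E_4$, put $\eta=\varepsilon/32$ and $\eta_b=\eta n_b/n$. On $E_4$ we have $\sum_b\min\big((V_b-\eta_b)_+,\eta\big)\ge\eta$. Hence

$$\mathbb P[E_4]\le\frac1\eta\sum_b\int_{\eta_b}^{\eta_b+\eta}\frac{\alpha\beta n_b^{3/2}}z\,dz=\frac{32\alpha\beta}\varepsilon\sum_bn_b^{3/2}\log\Big(1+\frac n{n_b}\Big). \tag{6}$$

The last sum is at most $n^{3/2}$, because $\log(1+x)\le\sqrt x$.

*Conclusion.* Suppose that no bad event occurs, and put $\xi_b=|\hat y_b-S_b|/d_b$. Then

$$\Big(\sum_b\xi_b^2\Big)^{1/2}\le\frac\varepsilon4+\frac\varepsilon{16}<\frac12.$$

As $d_b\le|S_b|$, the event $H_b$ now implies $\hat y_b\ne0$. By induction every $H_b$ holds.

For $|x|\le1/2$ we have $-x^2\le\log(1+x)-x\le0$. Applying this at the zero and the pole of $R_b$ shows that $T_b/T_{b-1}>0$ and

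$$\big|\log(T_b/T_{b-1})-G_b(M_b+D_b)\big|\le\xi_b^2.$$

Summing over $b$,

$$|\log(T_k/T_0)|\le\frac\varepsilon3+\frac\varepsilon8+\frac{25\varepsilon^2}{256}<\varepsilon\log2.$$

Therefore $|T_k/T_0-1|<2^\varepsilon-1\le\varepsilon$. Adding (5) and (6) proves the theorem. ∎

### C. Both exponents are attained

**Theorem 2.** *There are absolute constants $c,n_0>0$ with the following property. Fix a probability density on $[1,2]$, and let $n\ge n_0$, $nu\le1/2$ and $0<\varepsilon\le1/8$. In each case below there is a constant-free tree term of size at most $n$, whose inputs have the given density up to scaling by powers of two, such that:*

*(i) in the typical model,*
$$\mathbb P\big[|\hat t-t|\ge\varepsilon|t|\big]\ge c\min(1,nu/\varepsilon);$$

*(ii) in binary round-to-nearest arithmetic with unit roundoff $u$,*
$$\mathbb P\big[|\hat t-t|\ge\varepsilon|t|\big]\ge c\min(1,n^{3/2}u/\varepsilon).$$

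*Proof.* Let $m$ be the largest power of two with $6m\le n$. Let $A$ and $A'$ be sums of two disjoint sets of $m$ unscaled inputs. Chebyshev's inequality gives $|A-\mathbb EA|\le\sqrt m$ with probability at least $3/4$. Cut this range into $\lceil2\sqrt m/s\rceil$ equal intervals. By Cauchy–Schwarz, applied to the probability that $A$ and $A'$ fall in the same interval,

$$\mathbb P\big[|A-A'|\le s\big]\ge c\min(1,s/\sqrt m). \tag{7}$$

(i) Take $t=A-A'$, with both sums evaluated from left to right, and condition on the inputs. In (4), all $|W_v|\le8m$, while $W_v\ge m/4$ at the last $m/2$ additions of $A$. Thus $\hat t-t$ is a martingale sum with second moment at least $cu^2m^3$. Its fourth moment is at most $Cu^4m^6$, by Azuma's inequality.

By the Paley–Zygmund inequality, $|\hat t-t|\ge cum^{3/2}$ with conditional probability at least $c$. Now use (7) with $s=cum^{3/2}/\varepsilon$.

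(ii) Evaluate $A$ and $A'$ by pairwise summation, and take

$$t=\big(\cdots((A+Z_1)+Z_2)\cdots+Z_m\big)-A',$$

where the inputs $Z_i$ are scaled to $[um/4,um/2]$.

Rounding is monotone, so $\hat A,\hat A'\in[m,2m]$. Floating-point numbers in this range are $2um$ apart, so each addition of a $Z_i$ leaves $\hat A$ unchanged. The final subtraction is exact. The errors in $\hat A$ and $\hat A'$ are each at most $4um(1+\log_2m)$. For $m\ge1024$ we obtain

$$t-\hat t\ge um^2/4-8um(1+\log_2m)\ge um^2/8.$$

Also $|t|\le|A-A'|+um^2/2$. Hence $|\hat t-t|\ge\varepsilon|t|$ whenever $|A-A'|\le um^2/(16\varepsilon)$, and (7) finishes the proof. ∎

**Remark:** Example (ii) combines cancellation with the familiar absorption of small summands [4], [6]. By Theorem 1, no unbiased model satisfying Assumption 0 reproduces its error: every such model is too optimistic by a factor of at least order $\sqrt n$.

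## IV. Terms with arbitrary constants

### A. Safe terms

Define the *anchored* terms inductively:

- a constant is anchored, and a variable is not;
- a sum is anchored if at least one operand is;
- a product is anchored if both operands are.

The other terms are *free*. A tree term is *safe* if none of its sums has two anchored operands. This depends only on the shape of the term and can be checked in one pass. For example, $x/(1+y)$ and $1/(1/x+1/y)$ are safe, while $(1+x)-1$ is not.

The proof of Theorem 1 does not extend to safe terms. When sums alternate with reciprocals, there need be no large group of inputs entering through one linear form. Instead, we represent each rounding error as a rescaling of some inputs, and compare the rescalings belonging to different nodes. The details are in the appendix.

**Theorem 3.** *Consider a safe tree term of size $n$ under Assumptions 0 and 2. For $0<\varepsilon\le n^{-4}$,*

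$$\mathbb P\big[\,|\hat t-t|\ge\varepsilon|t|\,\big]\le C\sqrt J\;\frac{\big(n\log(2n)+\beta n^{3/2}\big)u}{\varepsilon}. \tag{8}$$

**Remark:** Theorem 2, applied to a smooth density, shows that (8) has the optimal order in $n$ for $\beta=1$, and is within a factor $O(\log n)$ of optimal for $\beta=0$. We do not know whether the logarithm is needed. The restriction on $\varepsilon$ makes (8) a statement about high precision.

Uniform inputs do not satisfy Assumption 2. For them, the end of the appendix gives a weaker polynomial bound.

### B. Unsafe terms

**Theorem 4.** *Consider an unsafe tree term in the typical model, with independent inputs having densities. For all $\lambda,\eta>0$, one can replace its constants by signed powers of two and multiply its inputs by powers of two so that*

$$\liminf_{u\to0}\ \mathbb P\big[\,|\hat t-t|\ge\lambda u|t|\,\big]\ge1-\eta.$$

These changes preserve $n$, $K$ and $J$. So an unsafe shape admits no bound of the form $F(n,K,J)\,u/\varepsilon$ that is uniform in the constants and the input scales.

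*Proof.* Start with all constants equal to $1$. By induction, a subterm containing a variable has a distribution without atoms, so all subterms are almost surely non-zero.

Any subterm can be multiplied by any power of two by rescaling its leaves: rescale both operands of a sum, or the left operand of a product. In particular, it can be made to tend to $0$ in probability.

An anchored subterm can be made to tend in probability to either of $\pm1$. This is clear for a constant. In a sum, steer an anchored operand and send the other operand to $0$. In a product, steer both operands.

Take a sum $w$ with two anchored operands. Since $w$ contains a variable, one of its operands, say $v$, is an operation and is therefore rounded. Arrange that their values satisfy $t_v\to1$ and $t_w\to0$. At each sum between $w$ and the root, make the other operand negligible in probability.

Put $\kappa_v=\partial\log|\hat t|/\partial\delta_v$, evaluated at $\delta=0$. Up to sign, $\kappa_v$ is $t_v/t_w$ times one factor for each sum above $w$, namely the ratio of the operand containing $w$ to that sum. These factors tend to $\pm1$, so $|\kappa_v|\to\infty$ in probability.

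For any fixed choice of constants and scales, $(\hat t-t)/(ut)$ converges in distribution to $\sum_{v'}\kappa_{v'}\delta_{v'}/u$ as $u\to0$. Given the inputs, this sum has density at most $3/(4|\kappa_v|)$. The claim follows. ∎

## V. Applications

### A. Tests and range analysis

Take $\varepsilon=1$ in Theorem 1, and let $p$ be the resulting bound. Under the hypotheses of that theorem, $\hat t-r$ has the same sign as $t-r$ with probability at least $1-p$. So each of the tests $\mathtt{t<r}$, $\mathtt{t>r}$ and $\mathtt{t==r}$ takes the wrong branch with probability at most $p$, whatever the threshold. It follows that

$$\sup_r\big|\mathbb P[\hat t\le r]-\mathbb P[t\le r]\big|\le p.$$

A range computed in exact arithmetic therefore remains valid in IEEE arithmetic, with a loss of at most $2p$ in confidence.

For every constant-free tree term with eight inputs uniform on $[1,2]$, we get $p<7\cdot10^{-11}$ in double precision. We have not optimized the constant in (2), and it gives no information at the half precision used in [1].

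### B. Triangular systems

Forward substitution for a $k\times k$ lower triangular system can be written as

$$w_j:=a_{jj};\qquad y_j:=(b_j-a_{j1}\times y_1-\dots-a_{j,j-1}\times y_{j-1})\div w_j .$$

Each later unknown is affine in $y_j$, so the program computing any one component is tree-like. It has $n=O(k^2)$ and $n_b=O(k)$.

Suppose that the entries $a_{ji}$ and $b_j$ are independent and satisfy Assumption 1, and that rounding satisfies Assumption 0. Theorem 1 and a union bound give, for $0<\varepsilon\le1$,

$$\mathbb P\Big[\max_j\frac{|\hat y_j-y_j|}{|y_j|}\ge\varepsilon\Big]\le CK\,\frac{\big(k^3+\beta k^{7/2}\log(2k)\big)u}\varepsilon .$$

For normal entries with variance $\sigma^2$ and means in $[-1,1]$, we can take $K=1+1/\sigma$. In that setting, the analysis of [9] gives an error of order $Kuk^5\log k$ at fixed confidence, to first order in $u$. The exponent of $k$ thus drops from $5$ to $7/2$ in IEEE arithmetic, and to $3$ under stochastic rounding.

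## Appendix: Derivation of the bound for safe terms

We prove Theorem 3. Multiply the value of each node $v$ by a parameter $z_v$, call the result $t(x;z)$, and put $t(x)=t(x;1)$. Then $\hat t=t(X;z)$, with $z_v=1+\delta_v$ at the rounded nodes and $z_v=1$ at the constants.

Combining fractions without cancelling shows that $t(x;z)=P/Q$, where the polynomials $P,Q$ have degree at most one in each $x_i$ and each $z_v$. For a vector $a$ indexed by the inputs, write $e^ax=(e^{a(i)}x_i)_i$.

### 1. Moving errors to the inputs

Let $\sigma_v=\pm1$ according as the path from the root to $v$ enters an even or odd number of divisors. We construct vectors $a_v$ and numbers $j_v\in\{0,1\}$ such that, for all $x,z,\theta$,

$$\text{multiplying }z_v\text{ by }e^{\theta\sigma_v}\text{ turns }t(x;z)\text{ into }e^{\theta j_v}\,t(e^{\theta a_v}x;z). \tag{9}$$

*Free nodes.* Join each free sum to both its operands, and each free product to one chosen free operand. This gives a forest whose leaves are inputs. Let $I_v$ be the set of inputs at or below $v$ in this forest. Put $j_v=0$, and let $a_v(i)=\sigma_i$ on $I_v$ and $0$ elsewhere. By induction, replacing $x$ by $e^{\theta a_v}x$ multiplies the value of $v$ by $e^{\theta\sigma_v}$. This proves (9).

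*Anchored nodes.* Work downwards from the root.

- If $v$ is the root, put $(a_v,j_v)=(0,1)$.
- If its parent $w$ is a product, put $(a_v,j_v)=(a_w,j_w)$.
- If its parent $w$ is a sum, the other operand $v'$ is free, by safety. Scaling $v$ is the same as scaling $w$ and inversely scaling $v'$. Put $(a_v,j_v)=(a_w-a_{v'},j_w)$.

Each $v'$ in the last case is a root of the forest, so the sets $I_{v'}$ are pairwise disjoint. They are also disjoint from $I_w$ for every free ancestor $w$ of $v'$. Hence all entries of $a_v$ lie in $\{0,\pm1\}$.

Let $\mathcal A$ consist of $0$ and all the $a_v$. There are at most $2n$ nodes, so $|\mathcal A|\le2n+1$. Define

$$\varphi(a)=\sum_ia(i)\,X_i\,\partial_i\log|t|(X),\qquad \kappa_v=\sigma_v\big(j_v+\varphi(a_v)\big).$$

By (9), $\kappa_v$ is the first-order sensitivity of $\log|t|$ to rounding $v$.

### 2. Comparing two nodes

We claim that for $a,a'\in\mathcal A$ and $\tau>0$,

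$$\mathbb P\big[\,|\varphi(a)-\varphi(a')|>\tau\,\big]\le108\sqrt J\,\|a-a'\|_2/\tau. \tag{10}$$

We may assume $a\ne a'$ and $\tau\ge12$. Put $b=a-a'$.

By (9), moving the inputs along $e^{\theta b}x$ amounts to changing at most two multipliers and inserting a factor $y^j$, where $y=e^\theta$ and $|j|\le1$. So $t(e^{\theta b}x)$ is a quotient of polynomials of degree at most three in $y$. Its logarithmic derivative in $\theta$ is a sum of at most six terms $\pm y/(y-\zeta)$, with $\zeta\in\mathbb C$.

If this derivative exceeds $\tau$ in modulus, then $|1-\zeta/y|<6/\tau$ for one of these $\zeta$. That confines $\theta$ to an interval of length at most $18/\tau$. In the coordinates $\xi_i=\log|x_i|$, the event in (10) therefore meets almost every line $\xi+\theta b$ in a set of $\theta$-measure at most $108/\tau$.

Let $g$ be the joint density in these coordinates, on each orthant. On almost every such line, $\sup g\le\int|\partial_\theta g|\,d\theta$. By Fubini's theorem, the probability is at most $108/\tau$ times

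$$\sum_{\text{orthants}}\int|\partial_bg|=\mathbb E\Big|\sum_ib(i)\rho_i\Big|\le\sqrt J\,\|b\|_2. \tag{11}$$

Here $\rho_i=(g_i^\pm)'/g_i^\pm$ is evaluated at the $i$-th input. These variables are independent and centred, with variance at most $J$. This proves (10).

Integrating $|(g_i^\pm)'|$ also gives $|x|f_i(x)\le\sqrt J$, which we use in Step 5.

### 3. Covering the vectors

For every integer $1\le h\le n$, there is a subset of $\mathcal A$ of size at most $6n/h$ within Euclidean distance $3\sqrt h$ of every element of $\mathcal A$.

Order the inputs so that each $I_v$ is an interval, and mark every $h$-th input. The sets of marks contained in the various $I_v$ are nested or disjoint, so there are at most $2n/h+1$ different ones. Two intervals with the same marks differ in fewer than $2h$ inputs. One representative for each set of marks thus covers the free vectors within distance $\sqrt{2h}$.

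The anchored nodes form disjoint subtrees. Give an edge of such a subtree length $|I_{v'}|$ if it descends from a sum with free operand $v'$, and length $0$ otherwise. The total length is at most $n$. Within a subtree, $\|a_v-a_w\|_2^2$ is the distance between $v$ and $w$. The vector at the top of a subtree is $0$ or a free vector.

In each subtree, choose a maximal set of nodes more than $h$ from the top and from each other. The upward segments of length $h/2$ starting at these nodes are disjoint, so at most $2n/h$ nodes are chosen altogether. Every anchored vector is within $\sqrt h$ of a chosen vector or a top vector. The chosen vectors, the free representatives and $0$ form the required subset.

### 4. Summing the sensitivities

Let $\kappa$ be the vector of sensitivities of the $n$ rounded nodes. Put $L=\lfloor\log_2n\rfloor+1$ and, for $q\in\{1,2\}$,

$$B_q=n\sum_{l=0}^L2^{l(1/q-1/2)}.$$

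Then $B_1\le Cn^{3/2}$ and $B_2\le Cn\log(2n)$. We show that

$$\mathbb P\big[\|\kappa\|_q>7\lambda\big]\le C\sqrt J\,B_q/\lambda. \tag{12}$$

We may assume $\lambda\ge n$. Let $N_0=\mathcal A$ and $N_L=\{0\}$. For $0<l<L$, let $N_l$ be the subset from Step 3 with $h=2^l$. Write $\pi_la$ for a nearest point of $N_l$, so that $\|a-\pi_la\|_2\le3\cdot2^{l/2}$. Put $\tau_l=\lambda2^{-l/q}$.

Let $\Omega$ be the event that $|\varphi(a)-\varphi(\pi_{l+1}a)|\le\tau_l$ for all $l<L$ and all $a\in N_l$. By (10),

$$\mathbb P[\Omega^c]\le C\sqrt J\sum_l\frac n{2^l}\,\frac{2^{l/2}}{\tau_l}\le C\sqrt J\,B_q/\lambda.$$

On $\Omega$, summing a geometric series gives $|\varphi|\le4\tau_l$ on $N_l$. Consequently, on $\Omega$,

$$|\varphi(a_v)|^q\le(5\tau_L)^q+\sum_{l=1}^L(5\tau_{l-1})^q\,\mathbf 1\big\{|\varphi(a_v)-\varphi(\pi_la_v)|>\tau_l\big\}.$$

Sum this over the $n$ rounded nodes. The first terms total at most $(5\lambda)^q$. By (10), the remaining terms have total expectation at most

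$$C\sqrt J\,n\sum_l\tau_l^{q-1}2^{l/2}\le C\sqrt J\,\lambda^{q-1}B_q.$$

By Markov's inequality, they exceed $\lambda^q$ with probability at most $C\sqrt J B_q/\lambda$. When they do not and $\Omega$ holds, $\|\kappa\|_q\le6\lambda+n\le7\lambda$. This proves (12).

### 5. Higher-order terms

Let $F$ be a non-zero polynomial of degree at most one in each input, and let $0<\rho\le1$. We claim that, with probability at least $1-C\sqrt Jn^2\rho$,

$$\left|\frac{F\big((X_i(1+w_i))_i\big)}{F(X)}-1\right|\le\frac12\quad\text{for all complex }w\text{ with }\|w\|_\infty\le\rho. \tag{13}$$

We may assume $\sqrt Jn^2\rho\le1$. The expression inside the modulus is

$$\sum_{S\ne\emptyset}F_S\prod_{i\in S}w_i,\qquad F_S=\Big(\prod_{i\in S}X_i\Big)\frac{\partial_SF(X)}{F(X)}.$$

Given the other inputs, $F_{\{i\}}$ is zero or has the form $X_i/(X_i-a)$. As in Lemma 1, its modulus exceeds $s$ with conditional probability at most $C\sqrt J/s$. A union bound shows that the singletons contribute at most $1/4$, except with probability $C\sqrt Jn^2\rho$.

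The same tail bound gives $|F_{\{i\}}|^{1/2}$ conditional expectation at most $CJ^{1/4}$. For $i\in S$, either $F_S=0$ or

$$F_S=F_{\{i\}}\cdot(\partial_iF)_{S\setminus\{i\}},$$

and the second factor does not involve $X_i$. By induction, $\mathbb E|F_S|^{1/2}\le(CJ^{1/4})^{|S|}$. Therefore

$$\mathbb E\Big(\sum_{|S|\ge2}|F_S|\rho^{|S|}\Big)^{1/2}\le\sum_{k\ge2}\frac{(CnJ^{1/4}\sqrt\rho)^k}{k!}\le C\sqrt Jn^2\rho.$$

Markov's inequality now proves (13).

### 6. Proof of (8)

We may assume $nu/\varepsilon\le1/24$. Put $\gamma_v=\log(1+\delta_v)$, so that $|\gamma_v|\le2u$. If a division by zero occurs, set all subsequent $\delta_v$ to zero. Applying (9) at every rounded node gives

$$t(X;z)=\exp\Big(\sum_v\sigma_vj_v\gamma_v\Big)\,t(e^bX),\qquad b=\sum_v\sigma_v\gamma_va_v,\qquad\|b\|_\infty\le2nu. \tag{14}$$

Every subterm is safe and has its own identity (14). Apply (13), with $\rho=4nu$, to the numerators and denominators of all subterms. Except with probability $C\sqrt Jn^4u$, induction up the tree shows that no computed value is zero, so no division by zero occurs.

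Next apply (13), with $\rho=24nu/\sqrt\varepsilon$, to the numerator and denominator of $t(x)$. This fails with probability at most $C\sqrt Jn^3u/\sqrt\varepsilon$. Since $\varepsilon\le n^{-4}$, both failure probabilities are at most $C\sqrt J\,nu/\varepsilon$.

Outside these failures, the function

$$\psi(\zeta)=\log\big(t(e^{\zeta b}X)/t(X)\big)$$

is holomorphic and bounded by $2$ for $|\zeta|\le6/\sqrt\varepsilon$. Cauchy's estimates give $|\psi(1)-\psi'(0)|\le\varepsilon/9$. As $\psi'(0)=\varphi(b)$, identity (14) yields

$$\Big|\log(\hat t/t)-\sum_v\kappa_v\gamma_v\Big|\le\varepsilon/9. \tag{15}$$

Given the inputs and earlier seeds, $\gamma_v$ has mean at most $(\beta+u)u$ in modulus and variance at most $4u^2$. Thus $\sum_v\kappa_v\gamma_v=M+D$, where

$$\mathbb E[M^2\mid X]\le4u^2\|\kappa\|_2^2,\qquad|D|\le(\beta+u)u\,\|\kappa\|_1.$$

By (12),

$$\mathbb P[|M|>\varepsilon/4]\le\mathbb E\min\big(64u^2\|\kappa\|_2^2/\varepsilon^2,1\big)\le C\sqrt J\,B_2u/\varepsilon,$$

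$$\mathbb P[|D|>\varepsilon/4]\le C\sqrt J\,(\beta+u)B_1u/\varepsilon.$$

Here $uB_1\le Cn$, so all the failure probabilities fit within (8). When no failure occurs, (15) gives $|\log(\hat t/t)|\le11\varepsilon/18<\varepsilon\log2$. Hence $|\hat t-t|<\varepsilon|t|$. ∎

**Remark:** Suppose that, in place of Assumption 2, the total variations of $g_i^+$ and $g_i^-$ sum to at most $V$, where $V\ge1$. The uniform distribution on $[1,2]$ has $V=4$. Then $|x|f_i(x)\le V$, and (11) holds with right-hand side $V\|b\|_1\le V\|b\|_2^2$. To justify this for discontinuous densities, smooth the $g_i^\pm$ by convolution and pass to the limit in the resulting form of (10).

The rest of the proof applies with $V$ in place of $\sqrt J$ and $B_q=n\sum_l2^{l/q}$. For safe terms under Assumption 0, and $\varepsilon\le n^{-4}$, it gives

$$\mathbb P\big[\,|\hat t-t|\ge\varepsilon|t|\,\big]\le CV\,\frac{(n^{3/2}+\beta n^2)\,u}\varepsilon .$$

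We do not claim that these exponents are optimal for uniform inputs.
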